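# Honest and adaptive inference for high-dimensional single-index varying-coefficient models with normal design and constant error variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high-dimensional linear regression with unknown error variance, missed signal cannot be told from noise, so confidence sets must take sparsity on trust. We show that among single-index varying-coefficient models this obstruction is essentially confined to linear ones. We assume conditionally normal index covariates with unknown well-conditioned covariance, a fixed number of bounded regressors, smooth unknown coefficient functions, and sub-Gaussian errors of unknown constant variance. We construct confidence sets for the index that are valid for every dimension $p\ge n$ without sparsity. If the squared slope of the regression along the index has variance bounded away from zero, their diameter adapts to an unknown sparsity $s$ at the rate $(s\log p/n)^{1/2}+n^{-1/4}$. For $p\ge n^3$ this rate is optimal, and the diameter cannot shrink when that variance is zero. In the same range we determine the optimal length of confidence intervals for one coefficient. The key step is a rigidity theorem: only affine functions of a normal variable have a variance that does not depend on its mean.

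**Keywords** Adaptive confidence set · Berkson error · Minimax rate · Single-index varying-coefficient model · Variable selection

## 1 Introduction

Let a response $Y$ and covariates $X\in R^p$, $Z\in R^q$ be linked by

$$Y=g(X^\top\beta)^\top Z+\varepsilon,\qquad E(\varepsilon|X,Z)=0,\quad \mathrm{Var}(\varepsilon|X,Z)=\sigma^2. \tag{1}$$

The unit vector $\beta$, the function $g:R\to R^q$ and $\sigma^2$ are unknown. We take $Z_1=1$, so $q=1$ gives the single-index model, and we write $T=X^\top\beta$.

For fixed dimensions, Lai et al. (2021) select the nonzero entries of $\beta$ and classify the components of $g$ as zero, constant or varying; see also Feng and Xue (2015) and Han et al. (2024). They leave open the case $p>n$ and the construction of confidence statements there. After any selection, a basic inferential question is how much of the index has been missed.

For linear regression the known answers are mostly negative. With $\sigma$ known, confidence sets can adapt to sparsity down to radius $n^{-1/4}$ (Nickl and van de Geer 2013). With $\sigma$ unknown and $p$ large, many small coefficients imitate noise. Sparsity then cannot be verified, and the length of a confidence interval is governed by the assumed sparsity rather than the true one (Ingster et al. 2010; Verzelen 2012; Cai and Guo 2017, 2018). Work on single-index inference accordingly assumes sparsity (Eftekhari et al. 2021), a screen that retains the support (Xu et al. 2026), or bounded $p/n$ (Bellec 2022; Sawaya et al. 2024).

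We show that, under the normal design, smoothness and tail conditions C1–C3 below, the matter is decided by one number,

$$\nu=\mathrm{Var}\big[\{g'(T)^\top Z\}^2\big].$$

It vanishes only if the regression is linear in $X$, with a slope that depends on $Z$ at most through its sign. Put $\epsilon_k=\min\{1,(k\log p/n)^{1/2}\}$. For $p\ge n^3$ and true sparsity $3\le s\le k$, we obtain the following rates.

| | Diameter of a set valid for all $\beta$ | Length of an interval valid for all $k$-sparse $\beta$ |
|---|---|---|
| $\nu$ bounded away from 0 (optimal order) | $\epsilon_s+n^{-1/4}$ | $n^{-1/2}+\epsilon_k(\epsilon_s+n^{-1/4})$ |
| $\nu=0$ (lower bound) | $1$ | $n^{-1/2}+\epsilon_k^2$ |

For confidence sets, an unknown nonlinearity is therefore worth as much as a known error variance. When $\nu$ is bounded away from zero we can also estimate the error of any fitted index. Moreover, one covariate correlated with the index given $Z$ suffices to estimate $\sigma^2$ consistently, whatever $p$ and $\beta$ are.

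The reason is that the missed part of the index acts as a Berkson (1950) error and leaves a trace in the conditional variance. Wang (2004) used second moments in this way for parametric regression functions. Nonparametric treatments have assumed a known error law (Delaigle et al. 2006) or an instrument (Schennach 2013). We have neither, so we must exclude an unknown function that absorbs a large error and leaves no trace. Theorem 1 does this, and we know of no earlier statement of it.

Section 2 gives the procedure and the theorems, Sect. 3 gives examples, and Sect. 4 discusses limitations. Proofs are in the Appendix.

## 2 A two-stage inference procedure

We observe $n$ independent copies of $(Y,X,Z)$, with $q$ fixed and $p\ge n$. Fix $L\ge2$, $\nu_0>0$ and $\alpha\in(0,1/2)$. We impose the following conditions on (1).

- *C1* $\|Z\|\le L$ and $X=\Pi Z+\xi$, where $\xi\sim N(0,\Sigma)$ is independent of $Z$, $\|\Pi\|_{op}\le L$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.
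- *C2* $g\in\mathcal G_L$, meaning that $\|g(0)\|\le L$ and $g,g',g''$ are $L$-Lipschitz.
- *C3* $E(e^{\lambda\varepsilon}|X,Z)\le e^{L^2\lambda^2/2}$ for all real $\lambda$.

The matrices $\Pi,\Sigma$ and the laws of $Z$ and $\varepsilon$ are unknown. Let $\mathcal P_k$ be the class of such models with $\|\beta\|_0\le k$, and let $\mathcal P_k^+$ be its subclass with $\nu\ge\nu_0$. Thus $\mathcal P_p$ imposes no sparsity.

Since the sign of $\beta$ is a convention, we use the distance $d(b,\beta)=\min\|b\pm\beta\|$ and give intervals for $|\beta_j|$. A confidence set is *honest* over a class if its smallest coverage probability there has lower limit at least $1-\alpha$. Constants $c,C$ depend only on $(L,q,\nu_0,\alpha)$. All $O_p$ statements are uniform in $p$ and over the class named.

Split the sample into three equal parts. The first part yields a unit vector $b$, the pilot, by any method. Put $U=X^\top b$.

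- *Stage 1* Regress $Y$ on $(U,Z)$ in the second part. Measure the heteroscedasticity of the residuals in the third part, and convert it into a bound on $d(b,\beta)$.
- *Stage 2* Correct a coordinate of $b$ by a weighted mean of the residuals, and use the Stage 1 bound to control the remaining bias.

### 2.1 Stage 1: the error of a fitted index

For fixed $b$, set $\varsigma^2=b^\top\Sigma b$, $a=b^\top\Sigma\beta/\varsigma^2$ and $\gamma=\Pi^\top(\beta-ab)$. Then

$$T=S+\tau G,\qquad S=aU+\gamma^\top Z,\qquad \tau G=(\beta-ab)^\top\xi, \tag{2}$$

where $\tau\ge0$ and $G\sim N(0,1)$ is independent of $(U,Z)$. Define $\theta\in[0,\pi/2]$ by $\cos\theta=|\mathrm{corr}(T,U|Z)|$. Then $\tan\theta=\tau/(|a|\varsigma)$, and C1 gives $\tau\asymp\theta\asymp d(b,\beta)$.

With $m(t)=Eg(t+\tau G)$, the mean and variance of $Y$ given $(U,Z)=(u,z)$ are

$$\mu(u,z)=m(au+\gamma^\top z)^\top z,\qquad V(u,z)=\sigma^2+\mathrm{Var}\{g(au+\gamma^\top z+\tau G)^\top z\}.$$

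If $b=\pm\beta$, then $V$ is constant. The next theorem supplies a converse.

**Theorem 1** *Let $\psi:R\to R$ be measurable, with $E\psi(x+G)^2<\infty$ for all $x$. If $\mathrm{Var}\,\psi(x+G)$ does not depend on $x$, then $\psi$ is almost everywhere affine.*

**Theorem 2** *Let $b$ be a given unit vector. There are estimators of $\sigma^2$ and $\theta$, based only on $(Y_i,U_i,Z_i)$, that are consistent uniformly over $p$, $b$ and the models in $\mathcal P_p^+$ with $\cos\theta\ge1/L$. If it is also known that $\Pi=0$ and $E(ZZ^\top)\succeq I/L$, the same holds for $g\{\mathrm{sgn}(a)\,\mathrm{sd}(T)\,t\}$, locally uniformly in $t$.*

**Remark 1** Here $U$ may be a single covariate, and $\beta$ need not be estimable. The proof shows that a non-affine Lipschitz regression with homoscedastic noise and normal Berkson error of unknown variance is identified by two conditional moments, without side information.

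We now define the statistics. Let $\mathcal F$ consist of the functions $m(au+\gamma^\top z)^\top z$ with $m\in\mathcal G_{2L^2}$ and $|a|,\|\gamma\|\le2L^2$. It contains $\mu$. Give $\mathcal G_L$ and $\mathcal F$ the supremum norms with weights $(1+|t|)^{-7}$ and $(1+|u|)^{-7}$, respectively, taking $\|z\|\le L$. Let $\hat\mu$ be the least squares fit, in the second part, over a minimal $n^{-2/5}$-net of $\mathcal F$.

A dot denotes $\partial/\partial u$, and $P_n$ is the average over the third part. Put $r=Y-\hat\mu(U,Z)$. Let $\phi(u,z)$ be the function $\lambda\mapsto\exp\{i\lambda^\top(u,z^\top)^\top\}$, viewed as an element of $\mathcal H=L^2(N(0,I_{q+1}))$. Define

$$\nu(b)=\mathrm{Var}(\dot\mu^2),\qquad H=\|\mathrm{Cov}(V,\phi)\|_{\mathcal H},\qquad \hat H=\|P_n\{(r^2-P_nr^2)\phi\}\|_{\mathcal H}.$$

Thus $\hat H$ is a statistic of the type introduced by Bierens (1982). Let $\hat\nu$ be the sample variance of $\dot{\hat\mu}^2$ in the third part. The radius is

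$$\hat\rho=\begin{cases}\min\{2,\ A(\hat H+n^{-1/2})^{1/2}\},&\hat\nu\ge\nu_0/2,\\ 2,&\text{otherwise.}\end{cases}$$

To estimate the error itself, take the least squares slope of $r^2$ on $\dot{\hat\mu}^2$, with an intercept, and divide it by the residual variance of $U$ regressed on $Z$. Let $\hat t$ be the result, truncated to $[0,\pi^2/4]$.

**Theorem 3** *For a sufficiently large constant $A$ and every pilot $b$:*

(i) *the set $\mathcal C=\{\beta:d(b,\beta)\le\hat\rho\}$ is honest over $\mathcal P_p$;*

(ii) *over $\mathcal P_p^+$,*

$$\hat\rho=O_p\{d(b,\beta)+n^{-1/4}\},\qquad \hat t=\theta^2+O_p(\theta^4+n^{-1/2}).$$

For a specific pilot, minimize over the first part

$$\sum_i\{Y_i-h(X_i^\top b)^\top Z_i\}^2+4L^2l\log(6np). \tag{3}$$

Here $1\le l\le k$, $b$ ranges over a minimal $n^{-1}$-net of the $l$-sparse unit vectors, and $h$ ranges over a minimal $n^{-2/5}$-net of $\mathcal G_L$.

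**Corollary 1** *With the pilot (3) and $k=p$, the set $\mathcal C$ is honest over $\mathcal P_p$, and for every $s$ its diameter is $O_p(\epsilon_s+n^{-1/4})$ over $\mathcal P_s^+$.*

**Remark 2** We have $\sum_{j:b_j=0}\beta_j^2\le d(b,\beta)^2$. Hence $\hat\rho^2$ is an honest upper bound for the total weight of the variables that a selection procedure discarded. It also covers variables that were never recorded, provided the complete vector $X$ satisfies C1.

### 2.2 Stage 2: confidence intervals for index coefficients

Fix $j$ and $k$, and use the pilot (3). If $k\log p\ge n$, report $|b_j|\pm\hat\rho$.

Otherwise put $\ell=e_j-b_jb$. In the manner of Javanmard and Montanari (2014), choose weights $w_i$ on the third part to minimize

$$P_nw^2+n\sup_{f\in\mathcal F}(P_nwf)^2+\frac{n}{\log p}\Big\{\|P_n(w\dot{\hat\mu}X)-\ell\|_\infty^2+\|P_n(w\dot{\hat\mu}Z)\|_\infty^2\Big\}. \tag{4}$$

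Let $\hat B^2$ be the minimum and put $\tilde\beta_j=b_j+P_nwr$. Report the intersection with $[0,1]$ of

$$\min(1,|\tilde\beta_j|)\pm A'(1+\hat B)\big(n^{-1/2}+\epsilon_k\hat\rho+\hat\rho^2\big).$$

**Theorem 4** *For sufficiently large constants $A,A'$, this interval for $|\beta_j|$ is honest over $\mathcal P_k$. For every $s\le k$, its length is*

$$O_p\{n^{-1/2}+\epsilon_k(\epsilon_s+n^{-1/4})\}\quad\text{over }\mathcal P_s^+.$$

No sparsity of $\Sigma^{-1}$ is required, and $s$ need not be known.

### 2.3 Optimality

The lower bounds hold at each coefficient function separately. Fix $g\in\mathcal G_{L/2}$ and a law of $Z$ allowed by C1. The *reference models* have this $g$ and this $Z$, with $X\sim N(0,I)$, $\varepsilon\sim N(0,1)$ and $Z$ mutually independent.

**Theorem 5** *Let $3\le s\le k\le p$ and $\min(k,n)\le p^{1/3}$. Take any confidence set for $\beta$ and any interval for $|\beta_2|$ that are honest over $\mathcal P_k$. For large $n$, each bound below holds with probability at least $(1-2\alpha)/2$.*

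(i) *At some $s$-sparse reference model the diameter is at least $c\{\epsilon_s+\min(\epsilon_k,n^{-1/4})\}$. At some such model the length is at least $c\{n^{-1/2}+\epsilon_k(\epsilon_s+n^{-1/4})\}$.*

(ii) *If $\nu=0$, then at the reference model with $\beta=e_1$ the diameter is at least $c\epsilon_k$, and the length is at least $c(n^{-1/2}+\epsilon_k^2)$.*

(iii) *If honesty is required even when $\mathrm{Var}(\varepsilon|X,Z)$ is not constant, the bounds in (ii) also hold for the nonlinear function $g(t)=(\tfrac14\sin t,0,\ldots,0)^\top$.*

**Remark 3** Part (i) matches Theorem 4, and it matches Corollary 1 when $p\ge n^3$. Part (ii) is essentially the known obstruction for linear models, and our priors follow Verzelen (2012) and Cai and Guo (2017). Part (iii) shows that the constant variance in (1) cannot simply be dropped.

### 2.4 Non-normal designs

When a coefficient other than the intercept varies and $Z$ is independent of $X$, the confidence set does not need normality.

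- *C4* $X$ has a log-concave density, mean zero and covariance eigenvalues in $[1/L,L]$. The vector $Z$ is independent of $X$ and $\|Z\|\le L$. The products $Z_lZ_{l'}$, $l\le l'$, have second moment matrix at least $I/L$. Also $\sup_t\|g(t)\|\le L$.

**Theorem 6** *There is a confidence set for $\beta$ that is honest over all models (1) satisfying C2–C4. For every $s$, its diameter is $O_p(\epsilon_s+n^{-1/4})$ over those with $\|\beta\|_0\le s$ and $\max_{l\ge2}\mathrm{Var}\,g_l(T)\ge\nu_0$.*

## 3 Examples

The examples are analytic; we report no simulations.

**Example 1** Let $q=1$ and $g(t)=K\sin t$. Then

$$\mu=Ke^{-\tau^2/2}\sin S,\qquad V=\sigma^2+\tfrac12K^2(1-e^{-\tau^2})(1+e^{-\tau^2}\cos2S).$$

The mean confounds $\tau$ with $K$, and the constant term of $V$ confounds it with $\sigma$. However, the amplitude of $V$ divided by the squared amplitude of $\mu$ is $(1-e^{-\tau^2})/2$, which determines $\tau$.

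**Example 2** Let $Y=(X^\top\beta)Z_2+\varepsilon$, so that $\nu=\mathrm{Var}(Z_2^2)$. For a nondegenerate genotype coded $0,1,2$, adaptive inference is possible although $g$ is linear. For $Z_2=\pm1$ we have $\nu=0$, and Theorem 5(ii) applies.

**Example 3** Let $p\ge n^3$. Suppose that coverage is required up to $k\log p=n^{0.9}$, while in truth $s\log p\le n^{1/2}$. The optimal interval length is of order $n^{-0.3}$ when $\nu\ge\nu_0$. In a linear model it is at least of order $n^{-0.1}$.

## 4 Discussion

Under C1–C3, with $\nu$ bounded away from zero, the data can certify that a fitted index is nearly complete, however large $p$ is.

Several limitations remain.

- The constants $A,A'$ are not explicit, because Lemma 1 uses compactness. Slowly diverging sequences may replace them, at a corresponding cost in size. The estimator $\hat t$ does not involve them.
- The pilot (3) is an exhaustive search. Theorem 3, however, applies to any faster pilot.
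- Theorem 2 gives no rate, and Theorem 5 needs $\min(k,n)\le p^{1/3}$.
- We have not treated growing $q$, or non-normal designs in which only the intercept varies.

## Appendix: Technical proofs

**Proof of Theorem 1** Let $\varphi$ be the standard normal density and put $Qf(\zeta)=\int f(t)\varphi(t-\zeta)dt$. If $Q|f|$ is finite on $R$, then $Qf$ is entire and

$$|Qf(x+iy)|\le e^{y^2/2}Q|f|(x). \tag{5}$$

The operator $Q$ is injective, by uniqueness of Laplace transforms.

Put $F=Q\psi$ and let $v_0$ be the constant variance. The identity

$$F^2=Q(\psi^2)-v_0 \tag{6}$$

holds on $R$, hence on the complex plane. For real $x$, $|F'(x)|=|\mathrm{Cov}\{\psi(x+G),G\}|\le v_0^{1/2}$. Thus $Q(\psi^2)(x)=O(1+x^2)$. By (5) and (6), a bound

$$|F(x+iy)|^2\le(A_j+B_jx^2)e^{y^2/j} \tag{7}$$

holds for $j=2$, with finite $A_2,B_2$.

It follows that $\tilde\psi(\zeta)=EF(\zeta+iG)$ is entire. With $G'$ an independent copy of $G$, the mean value property gives $Q\tilde\psi(x)=EF(x+G'+iG)=F(x)$. So $\psi=\tilde\psi$ almost everywhere, and we identify the two.

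We now show that (7) improves itself. Suppose it holds for some $j\ge2$. Since

$$Ee^{(y+G)^2/(2j)}=\Big(\frac j{j-1}\Big)^{1/2}e^{y^2/\{2(j-1)\}},$$

we obtain

$$|\psi(x+iy)|^2\le\frac j{j-1}(A_j+B_jx^2)e^{y^2/(j-1)}.$$

This bound lets us move the integral defining $Q(\psi^2)$ to the line $\mathrm{Im}\,t=w$, which gives

$$|Q(\psi^2)(x+iy)|\le\frac j{j-1}(A_j+B_j+B_jx^2)\exp\Big\{\frac{w^2}{j-1}+\frac{(y-w)^2}2\Big\}.$$

At $w=(j-1)y/(j+1)$ the exponent equals $y^2/(j+1)$. By (6), the bound (7) holds for $j+1$ with

$$B_{j+1}=\frac j{j-1}B_j,\qquad A_{j+1}=v_0+\frac j{j-1}(A_j+B_j).$$

Hence $B_j=(j-1)B_2$ and $A_{j+1}/j=A_j/(j-1)+B_2+v_0/j$, so $A_j=O(j^2)$.

Taking $j=2+\lceil y^2\rceil$ in (7) gives $|F(\zeta)|^2=O(1+|\zeta|^4)$. By Liouville's theorem $F$, and therefore $\psi$, is a polynomial of degree at most two. If $\psi(t)=c_2t^2+c_1t+c_0$, then $\mathrm{Var}\,\psi(x+G)=(2c_2x+c_1)^2+2c_2^2$. This is constant only if $c_2=0$. □

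**The reduced parameter.** The law of $(U,Z)$ and the functions $\mu,V$ are determined by

$$\omega=(g,\ a,\ \gamma,\ \tau,\ \sigma,\ \Pi^\top b,\ \varsigma,\ \text{law of }Z).$$

Use locally uniform convergence for $(g,g')$ and weak convergence for the law of $Z$. Let $\Omega$ be the closure of the set of values arising from all $p$, all $b$ and all models in $\mathcal P_p$. It is compact by C1–C3 and the Arzelà–Ascoli theorem. On $\Omega$, both $\varsigma^2$ and $a^2\varsigma^2+\tau^2$ lie in $[1/L,L]$. The quantities $\theta$, $\nu$, $\nu(b)$ and

$$M(\omega)=\big(E\phi,\ E\mu\phi,\ E(\mu^2+V)\phi\big)\in\mathcal H^3$$

are continuous on $\Omega$, by dominated convergence. Below, $z$ ranges over the support of $Z$.

**Proof of Theorem 2** The set $\Omega_0=\{\omega:\nu\ge\nu_0,\ \cos\theta\ge1/L\}$ is compact, and $a\ne0$ on it. Put $\kappa=\tau/|a|$, $\psi_z(u)=g(au+\gamma^\top z)^\top z$ and $Q_\kappa f(u)=Ef(u+\kappa G)$. Then

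$$\mu(\cdot,z)=Q_\kappa\psi_z,\qquad(\mu^2+V)(\cdot,z)=Q_\kappa(\psi_z^2)+\sigma^2.$$

On $\Omega_0$ the function $\dot\mu^2$ is not constant. Otherwise all $Q_\kappa\psi_z$ would be affine with a common squared slope. By injectivity so would all $\psi_z$, giving $\nu=0$.

Let $\omega\in\Omega_0$ and $\bar\omega\in\Omega$ satisfy $M(\omega)=M(\bar\omega)$. By Fourier uniqueness and continuity, they share the law of $(U,Z)$ and the functions $\mu,V$. In particular $\bar a\ne0$.

Suppose $\kappa>\bar\kappa$, and put $\delta^2=\kappa^2-\bar\kappa^2$. Injectivity of $Q_{\bar\kappa}$ gives

$$\bar\psi_z=Q_\delta\psi_z,\qquad\bar\psi_z^2+\bar\sigma^2=Q_\delta(\psi_z^2)+\sigma^2.$$

Therefore $\mathrm{Var}\,\psi_z(u+\delta G)=\bar\sigma^2-\sigma^2$ for all $u,z$. By Theorem 1, all $\psi_z$ are affine with a common squared slope. Then $\dot\mu^2$ is constant, a contradiction. The case $\kappa<\bar\kappa$ is symmetric.

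Hence $\kappa=\bar\kappa$, $\psi_z=\bar\psi_z$ and $\sigma=\bar\sigma$. Also $\theta=\bar\theta$, because $\tan\theta=\kappa/\varsigma$.

The sample mean $\hat M$ of $(\phi,Y\phi,Y^2\phi)$ satisfies $\|\hat M-M(\omega)\|=O_p(n^{-1/2})$. Let $\hat\omega$ minimize $\|\hat M-M(\cdot)\|$ over $\Omega$. Then $\|M(\hat\omega)-M(\omega)\|=O_p(n^{-1/2})$. Compactness of $\Omega_0\times\Omega$ and the uniqueness just proved give uniform consistency of $\sigma(\hat\omega)$ and $\theta(\hat\omega)$.

For the last claim, restrict $\Omega$ to $\gamma=\Pi^\top b=0$ and $E(ZZ^\top)\succeq I/L$. The $\psi_z$ then determine $g(a\,\cdot)$, and $\mathrm{sgn}(a)\,\mathrm{sd}(T)=a(\varsigma^2+\kappa^2)^{1/2}$. The same argument applies. □

**Lemma 1** *We have $H\le C\tau^2$. If $\nu(b)\ge\nu_0/4$, then also $H\ge c\tau^2$.*

*Proof* Write $V=\sigma^2+\tau^2V_0$, where

$$V_0(u,z)=\mathrm{Var}\Big\{G\int_0^1g'(au+\gamma^\top z+x\tau G)^\top z\,dx\Big\}.$$

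This function is bounded and continuous in $(\omega,u,z)$, including at $\tau=0$. So $H=\tau^2H_0(\omega)$, where $H_0=\|\mathrm{Cov}(V_0,\phi)\|_{\mathcal H}$ is continuous on $\Omega$. By compactness, it suffices to show that $H_0=0$ implies $\nu(b)=0$.

If $H_0=0$, then $V_0$ is constant. There are three cases.

- If $a=0$, then $\dot\mu=0$.
- If $\tau=0$, then $\dot\mu^2=a^2V_0$.
- Otherwise, Theorem 1 shows that each $g(\cdot)^\top z$ is affine with squared slope $V_0$, and again $\dot\mu^2=a^2V_0$.

In each case $\nu(b)=0$. □

The next lemma is the standard complexity penalization argument (Barron and Cover 1991). For a fitted function, $E$ and $\|\cdot\|_2$ refer to a new observation.

**Lemma 2** *Consider $N$ independent observations of $Y=f_0+e$, where $E(e^{\lambda e}\mid\text{covariates})\le e^{K^2\lambda^2/2}$ for all $\lambda$. Let finitely many functions $f$ carry penalties with $\sum_fe^{-\pi_f}\le1$. If $\hat f$ minimizes $\sum_i(Y_i-f_i)^2+4K^2\pi_f$, then*

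$$E\min\{1,(\hat f-f_0)^2\}=O_p\Big[\min_f\{\|f-f_0\|_2^2+(\pi_f+1)/N\}\Big].$$

*Proof* Put $\Delta=f-f_0$, $D_f=E\min(1,\Delta^2)$, $J_f=\sum_i(\Delta_i^2-2e_i\Delta_i)$ and $\lambda=1/(4K^2)$. Then $Ee^{-\lambda J_f}\le(Ee^{-\lambda\Delta^2/2})^N\le e^{-cND_f}$. With probability at least $1-e^{-x}$, therefore,

$$cND_f\le\lambda J_f+\pi_f+x\quad\text{for all }f.$$

The function $\hat f$ minimizes the right side, and $J_f=O_p(N\|\Delta\|_2^2+1)$ for each fixed $f$. □

The $\delta$-entropies of $\mathcal G_L$ and $\mathcal F$ in the weighted norms are at most $C\delta^{-1/2}$. Indeed, only $|t|\le C\delta^{-1/6}$ matters, and each unit interval contributes $C\delta^{-1/3}$ (van der Vaart 1998, Example 19.9). The parameters $(a,\gamma)$ add $C\log(1/\delta)$.

We also need an interpolation bound. Suppose that $\Delta(u,z)$ and its third derivative in $u$ have $L^2$ norms at most $C$. Expand $\Delta$ in orthonormal Hermite polynomials for the normal law of $U$ given $Z$, with coefficients $c_j(Z)$. Then $\sum j^3Ec_j^2\le C$ and $\varsigma^2\|\dot\Delta\|_2^2=\sum jEc_j^2$. Hölder's inequality gives

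$$\|\dot\Delta\|_2\le C\|\Delta\|_2^{2/3}. \tag{8}$$

**Proof of Theorem 3** Condition on $b$; all bounds are uniform in it. Given $(U,Z)$, the error $Y-\mu$ is sub-Gaussian, by C3 and Gaussian concentration. Lemma 2, with all penalties equal to $Cn^{1/5}$, gives $E\min\{1,(\hat\mu-\mu)^2\}=O_p(n^{-4/5})$. Since $|\hat\mu-\mu|\le C(1+|U|)$, removing the truncation costs at most a factor $C\log n$. Together with (8), this yields

$$\|\hat\mu-\mu\|_2=O_p(n^{-3/8}),\qquad\|\dot{\hat\mu}-\dot\mu\|_2=O_p(n^{-1/4}). \tag{9}$$

Now $E(r^2|U,Z)=V+(\hat\mu-\mu)^2$, $Er^4\le C$, and $\dot\mu,\dot{\hat\mu}$ are bounded. Chebyshev's inequality gives

$$\hat H=H+O_p(n^{-1/2}),\qquad\hat\nu=\nu(b)+O_p(n^{-1/4}). \tag{10}$$

(i) If $\nu(b)<\nu_0/4$, then $\hat\rho=2$ with probability tending to one. Otherwise Lemma 1 and (10) give $d(b,\beta)^2\le C\hat H+O_p(n^{-1/2})$. A large $A$ therefore gives coverage.

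(ii) If $\tau$ exceeds a small constant $c_0$, both claims follow from the boundedness of $\hat\rho$ and $\hat t$. Let $\tau\le c_0$. We have $||a|-1|\le\|\beta-ab\|\le C\tau$ and $\|m'(S)-g'(T)\|\le C\tau(1+|G|)$. Hence $|\nu(b)-\nu|\le C\tau$, and $\nu(b)\ge3\nu_0/4$ if $c_0$ is small. The bound on $\hat\rho$ follows from Lemma 1 and (10).

The Hermite expansion gives $0\le\mathrm{Var}f(G)-\{Ef'(G)\}^2\le Ef''(G)^2/2$. Consequently

$$V=\sigma^2+(\tau/a)^2\dot\mu^2+O(\tau^4).$$

By (9), the sample covariance of $r^2$ and $\dot{\hat\mu}^2$ is $(\tau/a)^2\nu(b)+O_p(\tau^4+\tau^2n^{-1/4}+n^{-1/2})$. The residual variance of $U$ is $\varsigma^2+O_p(n^{-1/2})$. Now use (10), the inequality $\tau^2n^{-1/4}\le\tau^4+n^{-1/2}$, and $\tau^2/(a\varsigma)^2=\tan^2\theta=\theta^2+O(\theta^4)$. □

**Proof of Corollary 1** We show that for $s\le k$ the pilot (3) satisfies

$$d(b,\beta)=O_p(\epsilon_s+n^{-2/5})\quad\text{over }\mathcal P_s^+. \tag{11}$$

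The $l$th net has at most $(3np)^l$ points. Apply Lemma 2 with $\pi_f=Cn^{1/5}+l\log(6np)$. For $\Delta=\{h(U)-g(T)\}^\top Z$ it gives

$$E\min(1,\Delta^2)=O_p(\epsilon_s^2+n^{-4/5}). \tag{12}$$

Let $D=\{g(S+\tau G)-g(S+\tau G')\}^\top Z$. Then $E\min(1,D^2)\le4E\min(1,\Delta^2)$ and $ED^4\le C\tau^4$. The maximal correlation of a normal pair equals its absolute correlation, so

$$ED^2\ge2\sin^2\theta\;E\,\mathrm{Var}\{g(T)^\top Z|Z\}.$$

Since $\nu\ge\nu_0$, we have $E\{g'(T)^\top Z\}^2\ge c$. Apply (8), with $T$ in place of $U$, to $g(T)^\top Z$ centered given $Z$. It shows that the last factor in the display is at least $c$. Thus $ED^2\ge c\tau^2$.

The Paley–Zygmund inequality now gives $E\min(1,D^2)\ge c\tau^2$. This proves (11), and Theorem 3 completes the proof. □

**Proof of Theorem 4** If $k\log p\ge n$, use Theorem 3 and (11). Assume $k\log p<n$, and choose $A$ so that $d(b,\beta)\le\hat\rho$ with limiting probability at least $1-\alpha/2$.

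*Coverage.* If $\tau>c_0$, the interval is $[0,1]$ on that event, provided $A'$ is large.

Let $\tau\le c_0$, so that $|a|\ge1/2$, and put $\delta=\beta/a-b$. Then $\|\delta\|\le C\tau$, $\|\delta\|_0\le2k$ and

$$\tau G/a=\delta^\top X-(\Pi^\top\delta)^\top Z.$$

Taylor's formula gives

$$r=\varepsilon+(\mu-\hat\mu)+\dot{\hat\mu}\,\tau G/a+R,\qquad|R|\le C\tau|G||\dot{\hat\mu}-\dot\mu|+C\tau^2(1+G^2).$$

Since $G$ is independent of $(U,Z)$, (9) gives $(P_nR^2)^{1/2}=O_p(\tau^2+n^{-1/2})$.

We bound the four terms of $P_nwr$.

- The weights do not use the responses of the third part, so $P_nw\varepsilon=\hat B\,O_p(n^{-1/2})$.
- Both $\mu$ and $\hat\mu$ lie in $\mathcal F$, so $|P_nw(\mu-\hat\mu)|\le2\hat Bn^{-1/2}$.
- The third term differs from $\ell^\top\delta$ by at most $\hat B(\log p/n)^{1/2}(\|\delta\|_1+\|\Pi^\top\delta\|_1)\le C\hat B\epsilon_k\tau$.
- By the Cauchy–Schwarz inequality, $|P_nwR|\le\hat B(P_nR^2)^{1/2}$.

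Also $\mathrm{sgn}(a)\beta_j=(b_j+\delta_j)/\|b+\delta\|=b_j+\ell^\top\delta+O(\tau^2)$. Therefore

$$\tilde\beta_j-\mathrm{sgn}(a)\beta_j=(1+\hat B)\,O_p(n^{-1/2}+\epsilon_k\tau+\tau^2),$$

and coverage follows for large $A'$.

*Length.* If $\tau>c_0$, the length is at most $1\le\tau^2/c_0^2$, and (11) suffices.

If $\tau\le c_0$, then $\nu(b)\ge3\nu_0/4$, so $E\dot{\hat\mu}^2\ge c$ with probability tending to one. Put $N=\ell^\top\Sigma^{-1}\xi$. Since $\ell^\top b=0$, the variable $N$ is independent of $(U,Z)$, and $E(NX|U,Z)=\ell$. The weights $w^*=\dot{\hat\mu}N/E\dot{\hat\mu}^2$ thus satisfy

$$Ew^{*2}\le C,\qquad Ew^*f=0\ \ (f\in\mathcal F),\qquad Ew^*\dot{\hat\mu}X=\ell,\qquad Ew^*\dot{\hat\mu}Z=0.$$

At $w^*$, the first term of (4) is $O_p(1)$ by Markov's inequality. So is the second, because the entropy bound gives $\{w^*f:f\in\mathcal F\}$ a bounded bracketing integral (van der Vaart 1998, Corollary 19.35). So is the third, by Bernstein's inequality for sub-exponential variables and a union bound, since $\log p<n$.

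Hence $\hat B=O_p(1)$. Inserting $\hat\rho=O_p(\epsilon_s+n^{-1/4})$ gives the stated length. □

For the lower bounds, let $(O,W)$ be a random pair with $W\sim N(0,1)$. Let $I_\chi$ be the chi-square divergence of its law from the product of its marginals. For a unit vector $v\in R^{p-2}$, let $P_v$ be the law of $(O,\tilde X)$, where $\tilde X=Wv+(I-vv^\top)N$ and $N$ is an independent standard normal vector. Let $P_*$ be the product of the law of $O$ and $N(0,I)$.

**Lemma 3** *Let $v$ have $l\le p^{1/3}$ entries equal to $l^{-1/2}$, at uniformly random positions, and all other entries zero. If $nI_\chi\le(l\log p)/6$, then the total variation distance between $E_vP_v^n$ and $P_*^n$ tends to zero.*

*Proof* Expand the likelihood ratio of $(O,W)$ in Hermite polynomials of $W$. This gives

$$E_*\Big(\frac{dP_v}{dP_*}\frac{dP_{v'}}{dP_*}\Big)=1+\sum_{j\ge1}\lambda_j(v^\top v')^j\le1+I_\chi v^\top v',$$

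where $\lambda_j\ge0$ and $\sum\lambda_j=I_\chi$. For independent $v,v'$, the overlap $l\,v^\top v'$ is hypergeometric, and its moment generating function is at most that of the corresponding binomial. So the chi-square divergence of the mixture is at most

$$\exp\{l^2e^{nI_\chi/l}/(p-2)\}-1\le\exp\{p^{5/6}/(p-2)\}-1\to0.\qquad\square$$

**Proof of Theorem 5** Suppose that two priors on the coverage class give mixtures within total variation $(1-2\alpha)/4$, and that their sets of target values are $\Delta$ apart. Under the first mixture, an honest set meets both sets of values with probability at least $(1-2\alpha)/2$ for large $n$. Its diameter is then at least $\Delta$, with that probability, at some model in the support of the first prior. We construct such pairs.

Let $X_1,X_2,G,\varepsilon$ be independent standard normal variables, independent of $Z$. For small $|\tau|$ and $\eta$, put

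$$W=\eta X_2+\sqrt{1-\eta^2}\,G,\qquad Y=g\big(\sqrt{1-\tau^2}X_1+\tau G\big)^\top Z+\varepsilon, \tag{13}$$

and let $O=(Y,Z,X_1,X_2)$. Under $P_v$, the vector $X=(X_1,X_2,\tilde X^\top)^\top$ is normal, with covariance eigenvalues in $[1-\eta,1+\eta]$. Model (1) holds with $\beta$ proportional to

$$\Big(\sqrt{1-\tau^2},\ -\frac{\tau\eta}{\sqrt{1-\eta^2}},\ \frac{\tau v^\top}{\sqrt{1-\eta^2}}\Big)^\top.$$

Normalizing this vector rescales the argument of $g$ by a factor near one, so the model belongs to $\mathcal P_{l+2}$. For $\eta=0$ it is a reference model. We use three facts.

(a) The law of $O$ depends neither on $\eta$ nor on the sign of $\tau$.

(b) $I_\chi\le C(\tau^2+\eta^2)$. To see this, change $W$ from $w$ to $w'$. This shifts the conditional normal law of $X_2$ by $\eta|w-w'|$. It shifts that of $Y$ given $(Z,X_1,X_2)$ by at most $C|\tau||w-w'|$. Hence

$$1+\chi^2(P_{O|w}\,\|\,P_{O|w'})\le\exp\{C(\tau^2+\eta^2)(w-w')^2\}.$$

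By convexity, $I_\chi$ is at most the average of this divergence over independent standard normal $w,w'$.

(c) The chi-square divergence of the law of $O$ from its law at $\tau=0$ is at most $C\tau^4$. Indeed, it equals $Ee^{DD'}-1$, where $D=\{g(\sqrt{1-\tau^2}X_1+\tau G)-g(X_1)\}^\top Z$ and $D'$ uses $G'$ in place of $G$. The bound follows from $|D|\le C|\tau|(|X_1|+|G|)$ and $|E(D|X_1,Z)|\le C\tau^2(1+|X_1|)$.

Write $[\tau,\eta,k]$ for the prior of Lemma 3 with $l=\min(k,n)-2$. By (b), that lemma applies whenever $|\tau|,\eta\le c\epsilon_k$. Let $P_0$ be the reference model with $\beta=e_1$, and put $\tau_1=c\min(\epsilon_k,n^{-1/4})$. For small $c$, facts (a) and (c) show that the following pairs are as close as required.

| First prior | Second prior | Order of separation |
|---|---|---|
| $[c\epsilon_s,0,s]$ | $[-c\epsilon_s,0,s]$ | $\epsilon_s$ in $\beta$ |
| $P_0$ | $[\tau_1,0,k]$ | $\tau_1$ in $\beta$ |
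| $[c\epsilon_s,0,s]$ | $[c\epsilon_s,c\epsilon_k,k]$ | $\epsilon_s\epsilon_k$ in $\lvert\beta_2\rvert$ |
| $P_0$ | $[\tau_1,c\epsilon_k,k]$ | $\tau_1\epsilon_k$ in $\lvert\beta_2\rvert$ |

Finally, compare $P_0$ with the reference model having $\beta=(\sqrt{1-c^2/n},c/\sqrt n,0,\ldots,0)^\top$. The Kullback–Leibler divergence between the samples is at most $Cc^2$, which gives the term $n^{-1/2}$. Since $\epsilon_kn^{-1/4}\le n^{-1/2}$ when $\epsilon_k\le n^{-1/4}$, part (i) follows.

(ii) If $\nu=0$, each $g(\cdot)^\top z$ is affine with slope $\pm\kappa$, for a common $\kappa$. Replace the response in (13) by

$$Y=g(X_1+\tau G)^\top Z+(1-\kappa^2\tau^2)^{1/2}\varepsilon.$$

Then $O$ has exactly its law under $P_0$, and (b) still holds. Compare $P_0$ with $[c\epsilon_k,c\epsilon_k,k]$. The separations are of order $\epsilon_k$ in $\beta$ and $\epsilon_k^2$ in $|\beta_2|$. The term $n^{-1/2}$ was obtained above.

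(iii) Put $D=\frac14\{e^{\tau^2/2}\sin(X_1+\tau G)-\sin X_1\}$, so that $E(D|X_1)=0$. Replace the response by $Y=\frac14\sin X_1+e$, where $e$ has conditional density

$$\varphi(e)\{1+\sqrt{\pi/2}\,D\,\mathrm{sgn}(e)\}.$$

For $|\tau|\le1/2$ the factor in braces exceeds $0.3$. The conditional mean of $e$ is $D$, so $E(Y|X,Z)=\frac14e^{\tau^2/2}\sin(X_1+\tau G)$.

Since $|e|$ is conditionally half-normal, symmetrization bounds the conditional moment generating function of $e-D$ by $e^{2\lambda^2}$. Thus C3 holds.

Again $O$ has exactly its law under $P_0$. Changing $w$ to $w'$ changes the conditional law of $Y$ by at most $C\tau^2(w-w')^2$ in chi-square divergence, so (b) holds. Conclude as in (ii). □

**Proof of Theorem 6** We first show that

$$\mathrm{Var}\,g_l(T)\ge\nu_0/4\quad\text{implies}\quad E\,\mathrm{Var}\{g_l(T)|U\}\ge c\,d(b,\beta)^2. \tag{14}$$

Write $g_l(T)=\psi(U_0\cos\theta+W\sin\theta)$. Here $U_0$ is a multiple of $U$, the pair $(U_0,W)$ has an isotropic log-concave density $f$, and $\sin\theta\asymp d(b,\beta)$. The density of $U_0$ is at most one (Lovász and Vempala 2007, Lemma 5.5). Therefore

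$$\frac{E\,\mathrm{Var}\{g_l(T)|U\}}{\sin^2\theta}\ge\frac12\iiint f(u,w)f(u,w')\Big\{\int_w^{w'}\psi'(u\cos\theta+x\sin\theta)dx\Big\}^2du\,dw\,dw'.$$

Suppose the left side tends to zero along a sequence with $\mathrm{Var}\,g_l(T)\ge\nu_0/4$. Pass to a subsequence along which $\theta$ converges, $(\psi,\psi')$ converges locally uniformly, and the law of $(U_0,W)$ converges weakly. The limit law is isotropic, because these laws have uniformly exponential tails. It is log-concave, and the densities converge almost everywhere (Cule and Samworth 2010, Proposition 2).

By Fatou's lemma, the limiting $\psi'(u\cos\theta+w\sin\theta)$ vanishes on the interior of the convex support. So the limiting variance is zero, a contradiction. This proves (14).

Obtain $(b,h)$ from (3) with $k=p$, using a net of the members of $\mathcal G_L$ bounded by $L$. Put $\Delta=g(T)-h(U)$. By independence,

$$E[\{Y-h(U)^\top Z\}^2|Z]=\sigma^2+Z^\top E(\Delta\Delta^\top)Z.$$

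As in Hildreth and Houck (1968), regress the squared residuals of the remaining data on the products $Z_lZ_{l'}$. By C4, the sum $\hat R$ of the coefficients of $Z_2^2,\ldots,Z_q^2$ equals $\sum_{l\ge2}E\Delta_l^2+O_p(n^{-1/2})$. The same regression for $Y^2$, combined with that of $Y$ on $Z$, estimates each $\mathrm{Var}\,g_l(T)$, $l\ge2$, with error $O_p(n^{-1/2})$.

If one of these variance estimates exceeds $\nu_0/2$, report the ball about $b$ with radius $A(|\hat R|+n^{-1/2})^{1/2}$. Otherwise report the whole sphere. Since $E\Delta_l^2\ge E\,\mathrm{Var}\{g_l(T)|U\}$, (14) gives honesty for large $A$.

The proof of (12) used only moments of the projections of $X$, so it remains valid under C4. Because $\Delta$ is bounded and $E(ZZ^\top)\succeq I/L$, it gives $E\|\Delta\|^2=O_p(\epsilon_s^2+n^{-4/5})$. The diameter bound follows. □
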